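\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}
\begin{frontmatter}

\title{The eigenvalues of Gaussian T-palindromic matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvalues of an $n\times n$ T-palindromic matrix polynomial of degree $d$ with standard Gaussian coefficients are studied. For complex coefficients their mean distribution is found in closed form for all $n$ and $d$. It shows that clustering near the unit circle is governed by $d$ and not by $d/n$. The formula is derived from the joint eigenvalue law of the pencil, which is determinantal in the Dickson variable. For real coefficients and even degree, the mean number of unimodular eigenvalues is determined up to an error bounded by an absolute constant. Finally, the squared eigenvalues of the standard complex Gaussian T-even power series are shown to form a determinantal process.
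\end{abstract}

\end{frontmatter}

\section{Introduction}

Random instances are the usual first test for a structured eigensolver, and a root-finding solver also needs to know roughly where their eigenvalues lie. An $n\times n$ matrix polynomial $P(\lambda)=\sum_{j=0}^dA_j\lambda^j$ is T-palindromic when $A_{d-j}=A_j^T$ for all $j$. Its eigenvalues then come in pairs $\lambda,1/\lambda$ \cite{MMMM}, and each pair corresponds to one value of the Dickson variable $y=\lambda+\lambda^{-1}$.

Gemignani and Noferini \cite{GN} compute these values by the Ehrlich--Aberth method, starting from points on ellipses with foci $\pm2$. They tune the ellipses empirically, guided by the expectation that many eigenvalues lie on or near the unit circle if $d\gg n$, while there is no such tendency if $n\gg d$ \cite[Section 7.1]{GN}. This raises the question that we answer here. How many roots of a random T-palindromic polynomial does each of these ellipses enclose, and how many eigenvalues lie exactly on the unit circle?

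Much is known in the absence of structure. Edelman and Kostlan \cite{EK} count the real eigenvalues of real Gaussian matrix polynomials. Barbarino and Noferini \cite{BN} find limiting spectral distributions for independent complex entries, and Shah and Zeng \cite{SZ} find the limit $n\to\infty$ for monic polynomials with elliptically correlated coefficients. Krishnapur \cite{Kr} proves that the eigenvalues of complex Gaussian pencils and power series are determinantal, extending the scalar theorem of Peres and Vir\'ag \cite{PV}.

For palindromic structure the quantitative results that we know are scalar. They include the count of real zeros of random cosine polynomials \cite{Dun,Wil} and the reciprocal Mahler ensembles \cite{SY}. In the matrix case De Ter\'an and Dopico \cite{DD} determine the generic canonical forms of complex palindromic pencils, and count unimodular eigenvalues experimentally. We are not aware of an earlier formula for the eigenvalue distribution when $n>1$.

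We take standard Gaussian coefficients, defined in \eqref{model} below. Put $D=d+1$ and
\begin{equation}\label{ab}
a(\theta)=\frac{\sin D\theta}{D\sin\theta},\qquad
b(t)=\frac{\sinh Dt}{D\sinh t},\qquad
\Psi_n(\tau)=\int_0^\tau\frac{1-s^n}{1-s^2}\,ds .
\end{equation}
For complex coefficients and all $n,d\ge1$ we prove that the mean counting measure of the eigenvalues $\lambda=e^{t+i\theta}$ is
\[
\frac1{4\pi}\nabla^2\Big[\,n\log b(t)+\Psi_n\big(a(\theta)/b(t)\big)\Big]
\]
(Theorem \ref{mean}). The first term is the answer for unstructured polynomials. The second changes the mean count in any annulus $e^{-t}<|\lambda|<e^t$ by less than $4$, whatever the size and the degree. Hence the eigenvalues cluster near the circle as soon as $d$ is large, even when $n$ is far larger. The formula comes from the case $d=1$, for which we find the whole joint law (Theorem \ref{pencil}).

For real coefficients and even $d$ we prove that the mean number of unimodular eigenvalues is
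\begin{equation}\label{gam}
\gamma_n\sqrt{\frac{d(d+2)}3}+O(1),\qquad
\gamma_n=\sum_{0\le 2j<n}\binom{2j}{j}4^{-j}\sim\sqrt{\frac{2n}\pi},
\end{equation}
where the error is bounded independently of both $n$ and $d$ (Theorem \ref{real}).

The determinantal structure of the pencil reappears in infinite degree. Consider a power series in $z$ whose coefficients are independent standard complex Gaussian matrices, alternately symmetric and skew-symmetric. We show that its squared eigenvalues $u=z^2$ are determinantal, with the Bergman kernel of the weight $(1-|u|)^{n-1}$ on the unit disc (Theorem \ref{series}). Theorems \ref{pencil} and \ref{series} are thus structured counterparts of the two theorems of \cite{Kr}. Neither is a special case of those theorems, which require independent entries.

Section \ref{prel} fixes the model and collects the tools. Pencils are treated in Section \ref{secpen}, and the result is applied to every degree in Section \ref{secmean}. Section \ref{secreal} deals with real coefficients and Section \ref{secser} with power series. Section \ref{end} lists what remains open.

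\section{Theoretical preliminaries on random zeros}\label{prel}

A real (complex) Ginibre matrix has independent entries with density $(2\pi)^{-1/2}e^{-x^2/2}$ (respectively $\pi^{-1}e^{-|z|^2}$). Given independent $n\times n$ Ginibre matrices $G_0,\dots,G_d$, $d\geq1$, the real or complex \emph{Gaussian T-palindromic polynomial} is
\begin{equation}\label{model}
P(\lambda)=\sum_{j=0}^dA_j\lambda^j,\qquad A_j=\frac{G_j+G_{d-j}^T}{\sqrt2}.
\end{equation}
Up to scale, this is the standard Gaussian law for the Frobenius norm on the space of T-palindromic polynomials.

Almost surely $P$ has $nd$ finite, nonzero and simple eigenvalues. Indeed, this fails only on an algebraic set, so one example suffices. Take a direct sum of blocks $\left(\begin{smallmatrix}0&f(\lambda)\\ \lambda^df(1/\lambda)&0\end{smallmatrix}\right)$ with generic scalar polynomials $f$, and add a generic scalar palindromic polynomial if $n$ is odd.

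For a complex Ginibre matrix $G$ we write
\[
S=(G+G^T)/\sqrt2,\qquad K=(G-G^T)/\sqrt2 .
\]
These matrices are independent. Their laws are invariant under unitary congruence and under multiplication by unimodular scalars. Area measure is denoted by $dA$, and constants in $O(\cdot)$ are absolute unless stated otherwise. We set
\[
\kappa=d(d+2)/3 .
\]
The functions $a(\theta)$ and $b(t)$ are the averages of $\cos j\theta$ and $\cosh jt$ over $j\in\{-d,-d+2,\dots,d\}$, and $\kappa$ is the average of $j^2$. In particular $|a'|\le\sqrt\kappa$, $|a''|\le\kappa$ and $b\geq1$.

\begin{lemma}\label{trig}
For all $\theta$ and all $t\ge0$,
\[
a(\theta)^2(1+\kappa\sin^2\theta)\le1,\qquad b'(t)^2\le d^2\big(b(t)^2-1\big).
\]
If $d$ is even, then $a\ge-1/2$.
\end{lemma}
\emph{Proof.} For the first inequality we may assume $0<\theta\le\pi/2$ and $a(\theta)\neq0$. Then $a^{-2}=1+\Sigma(\theta)\sin^2\theta$, where
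\[
\Sigma(\theta)=\frac{D^2}{\sin^2D\theta}-\frac1{\sin^2\theta}=\sum_{j=1}^d\frac1{\sin^2(\theta+j\pi/D)} .
\]
On $|\theta|<\pi/D$ this function is even and convex, and $\Sigma(0)=\kappa$. On $[\pi/D,\pi/2]$ we have $D\sin\theta\ge2$, so $\Sigma\ge3D^2/4>\kappa$ and $|a|\le1/2$. This also proves the last claim, because $a>0$ on $[0,\pi/D)$ and, for even $d$, $a$ is even and $\pi$-periodic. The bound on $b'$ follows by integrating $2b'b''\le2d^2bb'$. $\Box$

\medskip
We use the Kac--Rice formula in the form given by the coarea formula; see \cite[Chapter 13]{BCSS} and \cite[Chapter 6]{AW}. Let $X$ be a random point with a smooth positive density on a manifold. Let $\Phi(X,s)\in\mathbb R^l$ be smooth, with $s$ in an open subset of $\mathbb R^l$, and let each $\Phi(\cdot,s)$ be a submersion at its zeros. Then, for measurable $g\ge0$,
\begin{equation}\label{KR}
\E\sum_s g(X,s)=\int f_s(0)\,\E\big[g(X,s)\,|\det\partial_s\Phi|\ \big|\ \Phi(X,s)=0\big]\,ds .
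\end{equation}
The sum runs over the nondegenerate zeros of $\Phi(X,\cdot)$. The density $f_s$ of $\Phi(X,s)$ and the conditional law are defined by integration over the fibres; for linear functions of a Gaussian vector they are the usual ones. The formula is independent of coordinates, so it also applies to sections of vector bundles.

As in \cite{EKS}, we count eigenvalues through their eigenvectors.

\begin{lemma}\label{pairs}
Let $L(z)$ be a complex $l\times l$ pencil depending smoothly on $X$. Suppose that a closed group of unitary matrices $Q$, transitive on the unit sphere, acts smoothly on $X$, preserves its law, and transforms $L$ into $QLQ^T$. Suppose also that $X\mapsto L(z)e_1$ is a submersion at its zeros for all $z$ in an open set $\Omega$, and let $f_z$ be its density. Then, for every measurable $g\ge0$ invariant under the group,
\[
\E\sum_z g(L,z)=\frac{\pi^{l-1}}{(l-1)!}\int_\Omega f_z(0)\,
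\E\big[g(L,z)\,|(\det L)'(z)|^2\ \big|\ L(z)e_1=0\big]\,dA(z),
\]
where the sum is over the simple eigenvalues in $\Omega$.
\end{lemma}
\emph{Proof.} Apply \eqref{KR} to $(z,[v])\mapsto L(z)v$ on $\Omega\times\mathbb{CP}^{l-1}$. By invariance the integrand does not depend on $[v]$, and the volume of $\mathbb{CP}^{l-1}$ is $\pi^{l-1}/(l-1)!$. At a zero with $v=e_1$, the complex derivative has columns $L'(z)e_1,L(z)e_2,\dots,L(z)e_l$. Its determinant is $(\det L)'(z)$. $\Box$

\medskip
A point process is \emph{determinantal} with kernel $\mathcal K$ and weight $w$ if its correlation functions with respect to $w\,dA$ are $\det[\mathcal K(u_i,u_j)]$. Points $u_1,\dots,u_m$ with joint density proportional to $\prod_{i<j}|u_i-u_j|^2\prod_jw(|u_j|)$ are determinantal with
\begin{equation}\label{kern}
\mathcal K(u,v)=\sum_{j=0}^{m-1}\frac{(u\bar v)^j}{\int|\zeta|^{2j}w(|\zeta|)\,dA(\zeta)} .
\end{equation}
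By Kostlan's theorem, their set of moduli has the law of $m$ independent variables with densities proportional to $s^{2j-1}w(s)$, $1\le j\le m$ \cite[Chapter 4]{HKPV}. Finally, for a fixed weight, locally uniform convergence of continuous Hermitian kernels implies convergence in law of the processes \cite{ST}.

\section{The joint eigenvalue law of a T-palindromic pencil}\label{secpen}

For $d=1$ the complex model \eqref{model} has the law of
\[
G+\lambda G^T=\frac{1+\lambda}{\sqrt2}\,(S+zK),\qquad z=\frac{1-\lambda}{1+\lambda}.
\]
The determinant of $S+zK$ is even in $z$, and $u=z^2=(y-2)/(y+2)$ is a M\"obius transform of the Dickson variable. With $m=\lfloor n/2\rfloor$ we can write
\[
\det(S+zK)=\ell\prod_{j=1}^m(z^2-u_j).
\]
Almost surely $\ell\ne0$ and the $u_j$ are distinct and nonzero. We list them in uniformly random order.

The next proof removes one pair of eigenvalues at a time. Each removal is a step towards the anti-triangular Schur form of \cite{anti}.

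\begin{theorem}\label{pencil}
For the complex Gaussian pencil $S+zK$, the points $u_1,\dots,u_m$ have joint density proportional to
\begin{equation}\label{jpdf}
\prod_{i<j}|u_i-u_j|^2\prod_{j=1}^m(1+|u_j|)^{-n-1}.
\end{equation}
In particular they are determinantal. The set $\{|u_j|/(1+|u_j|)\}$ is distributed as a set of independent ${\rm Beta}(2j,n+1-2j)$ variables, $1\le j\le m$.
\end{theorem}
\emph{Proof.} We prove a stronger claim by induction on $n$. For every integer $\nu\ge0$, if the law of $(S,K)$ is weighted by $|\ell|^{2\nu}$, then the density is \eqref{jpdf} with $n+1$ replaced by $n+1+2\nu$. There is nothing to prove for $n\le1$.

Let $n\geq2$, and apply Lemma \ref{pairs} to $L(z)=S+zK$ with the full unitary group. The entries of $L(z)e_1$ are independent. The first has variance $2$ and the others have variance $1+|z|^2$, so $f_z(0)$ is a constant times $(1+|z|^2)^{1-n}$.

Condition on $L(z)e_1=0$. The vector $k=(K_{21},\dots,K_{n1})^T$ then has independent complex Gaussian entries of variance $(1+|z|^2)^{-1}$, and
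\[
L(\zeta)=\begin{pmatrix}0&-(\zeta+z)k^T\\(\zeta-z)k&\hat L(\zeta)\end{pmatrix},
\]
where $\hat L$ is a Gaussian pencil of size $n-1$ independent of $k$. A unitary congruence depending only on $k$ takes $k$ to $\|k\|e_1$ and preserves the conditional law of $\hat L$. Expanding along the first row and column gives, up to a unimodular constant,
\[
\det L(\zeta)=\|k\|^2(\zeta^2-z^2)\det\tilde L(\zeta).
\]
Here $\tilde L$ is a Gaussian pencil of size $n-2$, again independent of $k$. Write $\det\tilde L(\zeta)=\tilde\ell\prod_{j\ge2}(\zeta^2-u_j)$ and $u_1=z^2$. Then
\[
|\ell|^{2\nu}\,|(\det L)'(z)|^2=4|z|^2\,\|k\|^{4\nu+4}\,|\tilde\ell|^{2\nu+2}\prod_{j\ge2}|u_1-u_j|^2 .
\]
We have $4|z|^2dA(z)=dA(u_1)$, and $f_z(0)\,\E\|k\|^{4\nu+4}$ is a constant times $(1+|u_1|)^{-n-1-2\nu}$. The induction hypothesis for $(n-2,\nu+1)$ gives the same exponent for $u_2,\dots,u_m$. This proves the claim. The other assertions follow from \eqref{kern} and Kostlan's theorem. $\Box$

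\begin{remark}
For odd $n$, the density \eqref{jpdf} reads in the Dickson variable
\[
\prod_{i<j}|y_i-y_j|^2\prod_j\big(|y_j-2|+|y_j+2|\big)^{-n-1}.
\]
The level curves of this weight are exactly the ellipses used in \cite{GN}. For even $n$ there is an additional factor $\prod_j|y_j+2|^{-1}$.
\end{remark}

Theorem \ref{pencil} gives the mean logarithmic determinant of every combination of $S$ and $K$. (The ordinary eigenvalues of such combinations are studied in \cite{CM}.)

\begin{proposition}\label{logdet}
Let $\alpha,\beta\in\C\setminus\{0\}$ and $\tau=(|\alpha|^2-|\beta|^2)/(|\alpha|^2+|\beta|^2)$. Then
\[
\E\log|\det(\alpha S+\beta K)|^2=n\log(|\alpha|^2+|\beta|^2)+\Psi_n(\tau)+\E\log|\det G|^2 .
\]
\end{proposition}
\emph{Proof.} By homogeneity we may take $\alpha=1$. The left side is finite and depends only on $s=|\beta|^2$; call it $\Lambda(s)$. Let $Z$ be binomial with parameters $n$ and $p=s/(1+s)$, so that $\tau=1-2p$. A ${\rm Beta}(2j,n+1-2j)$ variable is at most $p$ with probability $\Pr(Z\ge2j)$. Jensen's formula on the circle $|u|=s$ therefore gives
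\begin{align*}
s\Lambda'(s)&=2\,\E\,\#\{j:|u_j|\le s\}=2\sum_{j\geq1}\Pr(Z\ge2j)\\
&=\E Z-\Pr(Z\text{ is odd})=\frac{ns}{1+s}-\frac{1-\tau^n}2 .
\end{align*}
Since $s\,d\tau/ds=-(1-\tau^2)/2$, the function $\Lambda(s)-n\log(1+s)-\Psi_n(\tau)$ is constant. Its value is found at $s=1$, where $S+K=\sqrt2\,G$. $\Box$

\section{Application to polynomials of any degree}\label{secmean}

At a fixed point $\lambda$, a polynomial of any degree is distributed as a combination of $S$ and $K$. This is enough to determine the mean distribution of its eigenvalues.

\begin{theorem}\label{mean}
Let $P$ be the complex Gaussian T-palindromic polynomial, with $n,d\ge1$. For $\lambda=e^{t+i\theta}$ put $\tau=a(\theta)/b(t)$. The mean counting measure of the eigenvalues of $P$ on $\C\setminus\{0\}$ is the distribution
\begin{equation}\label{dens}
\frac1{4\pi}\nabla^2\big[n\log b(t)+\Psi_n(\tau)\big].
\end{equation}
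For $t>0$, the number $\mathcal N(t)$ of eigenvalues with $e^{-t}<|\lambda|<e^t$ satisfies
\begin{equation}\label{count}
\E\,\mathcal N(t)=\frac{b'(t)}{b(t)}\left(n-\frac1{2\pi}\int_0^{2\pi}\frac{\tau(1-\tau^n)}{1-\tau^2}\,d\theta\right),
\end{equation}
and
\begin{equation}\label{four}
\big|\E\,\mathcal N(t)-n\,(D\coth Dt-\coth t)\big|\le\frac{\sqrt{13}}{b(t)}<4 .
\end{equation}
\end{theorem}
\emph{Proof.} The matrix $P(\lambda)$ is a circular complex Gaussian matrix with
\begin{align*}
\E\,P_{ij}(\lambda)\overline{P_{kl}(\lambda)}
&=\delta_{ik}\delta_{jl}\sum_{h=0}^d|\lambda|^{2h}+\delta_{il}\delta_{jk}\sum_{h=0}^d\lambda^h\bar\lambda^{d-h}\\
&=De^{dt}\big(b(t)\,\delta_{ik}\delta_{jl}+a(\theta)\,\delta_{il}\delta_{jk}\big).
\end{align*}
For $\alpha S+\beta K$ the two coefficients are $|\alpha|^2+|\beta|^2$ and $|\alpha|^2-|\beta|^2$. If $\lambda\ne\pm1$ then $|\tau|<1$, and Proposition \ref{logdet} gives
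\[
\E\log|\det P(\lambda)|^2=nd\,t+n\log b(t)+\Psi_n(\tau)+\text{const}.
\]
The right side has at worst a logarithmic singularity, and $\E\log^+|\det P|$ is locally bounded. So Fubini's theorem allows us to exchange the expectation with $\frac1{4\pi}\nabla^2$. As $t$ is harmonic, this gives \eqref{dens}.

By Jensen's formula, the mean number of eigenvalues in $|\lambda|<e^t$ is half the $t$-derivative of the angular average of the same function. Subtracting the values at $t$ and $-t$ gives \eqref{count}.

For the estimate, note that $b'/b=D\coth Dt-\coth t$. By Lemma \ref{trig},
\[
\left|\frac{\tau(1-\tau^n)}{1-\tau^2}-\tau\right|=\frac{|\tau^3-\tau^{n+1}|}{1-\tau^2}\le\frac{2\tau^2}{1-\tau^2}\le\frac2{b^2-1+\kappa b^2\sin^2\theta}.
\]
The angular average of $1/(A+B\sin^2\theta)$ is $(A(A+B))^{-1/2}\le(AB)^{-1/2}$, and that of $\tau$ is $0$ or $1/(Db)$. Using Lemma \ref{trig} again, together with $d^2\le3\kappa$, we bound the left side of \eqref{four} by
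\[
\frac{b'}{b}\left(\frac1{Db}+\frac2{b\sqrt{\kappa(b^2-1)}}\right)\le\frac{\sqrt{b^2-1}+2\sqrt3}{b^2}\le\frac{\sqrt{13}}b .\qquad\Box
\]

For independent Ginibre coefficients the same proof has $\tau=0$, so $nb'/b$ is exactly the unstructured count. By \eqref{four}, for fixed $s>0$,
\[
\frac{\E\,\mathcal N(s/d)}{nd}\longrightarrow\coth s-\frac1s\qquad(d\to\infty),\quad\text{uniformly in }n.
\]
This is the profile familiar from scalar random polynomials \cite{SV}. For every $d$, the mean proportion of eigenvalues in an annulus is within $4/(nd)$ of a quantity that does not depend on $n$. The random experiments in \cite{GN} have either $n=5$ and growing degree, or degree four and growing $n$, so they do not separate the effect of $d$ from that of $d/n$.

\begin{remark}\label{start}
Theorem \ref{mean} gives a choice of starting ellipses with no parameter to tune. Let $d$ be even and let $N=nd/2$ be the number of roots in the variable $y$. The function $b'/b$ increases from $0$ to $d$, so we can define $t_j$ by
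\[
D\coth Dt_j-\coth t_j=d\,(j-\tfrac12)/N,\qquad 1\le j\le N.
\]
Put one point on each ellipse $|y-2|+|y+2|=4\cosh t_j$. For the complex model and every ellipse with foci $\pm2$, the number of points inside then differs from the mean number of roots inside by less than $5/2$.
\end{remark}

\section{Counting the unimodular eigenvalues}\label{secreal}

In this section the coefficients in \eqref{model} are real. The matrix
\[
H(\theta)=D^{-1/2}e^{-id\theta/2}P(e^{i\theta})
\]
is then Hermitian, and
\begin{equation}\label{covH}
\E\,H_{ij}(\theta)H_{kl}(\phi)=a\big(\tfrac{\theta-\phi}2\big)\,\delta_{il}\delta_{jk}+a\big(\tfrac{\theta+\phi}2\big)\,\delta_{ik}\delta_{jl}.
\end{equation}
For fixed $\theta$ this is the ensemble of Pandey and Mehta \cite{PM}. We put
\[
\tau=a(\theta),\qquad\tau_1=a'(\theta)/\sqrt\kappa,\qquad\tau_2=a''(\theta)/\kappa,
\]
which all lie in $[-1,1]$. With $\gamma_n$ as in \eqref{gam}, we also put
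\[
\mu_m=\mu_m(\tau)=\sum_{j=0}^m\gamma_{m+1-j}\,\tau^j .
\]
The first formula below uses the pairing of permutations that is classical for symmetric random determinants \cite{Zh}.

\begin{lemma}\label{moment}
Let $H_m$ be the matrix $H(\theta)$ of size $m$. Then $\E(\det H_m)^2=m!\,\mu_m$. Moreover, let $\eta\in\C^m$ be independent of $H_m$ and have independent, identically distributed centred Gaussian entries with $\E|\eta_j|^2=q$ and $|\E\eta_j^2|^2=q^2\tau^2x$. Then
\[
\E(\eta^*\adj(H_m)\eta)^2=q^2m!\,\big[(m+1)\mu_{m+1}-(1+\tau)\mu_m-\tau^2(1-x)\mu_m'\big].
\]
\end{lemma}
\emph{Proof.} Expand $(\det H_m)^2$ over pairs of permutations. A term has nonzero mean only if no unordered pair of indices is used exactly once. The graph of the two permutations then has connected components of the following kinds, all with positive sign:
\begin{itemize}
\item a common fixed point, of weight $1+\tau$;
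\item a common transposition, of weight $\E|H_{12}|^4=2+\tau^2$;
\item a common cycle of length $l\ge3$, with opposite or equal orientations, of total weight $(l-1)!\,(1+\tau^l)$ on given vertices;
\item a cycle of even length $l\ge4$ formed alternately by transpositions of the two permutations, of total weight $(l-1)!$.
\end{itemize}
The exponential formula gives
\[
\sum_m\E(\det H_m)^2\,\frac{s^m}{m!}=\frac1{(1-\tau s)(1-s)\sqrt{1-s^2}}=\sum_m\mu_ms^m .
\]

Let $A=\adj(H_m)$, $T=\E[(\operatorname{tr}A)^2+\operatorname{tr}A^2]$ and $T'=\E\sum_{i,j}A_{ij}^2$. Wick's formula gives $\E(\eta^*A\eta)^2=q^2(T+\tau^2xT')$. Expanding $\det H_{m+1}$ along its first row and column gives in the same way
\[
(m+1)!\,\mu_{m+1}=(1+\tau)\,m!\,\mu_m+T+\tau^2T' .
\]
By \eqref{covH} and Wick's formula, differentiating the mean of a polynomial in the entries $H_{ij}$ with respect to $\tau$ amounts to applying $\frac12\sum_{i,j}\partial^2/\partial H_{ij}^2$ to it. The determinant is affine in each entry, so $T'=m!\,\mu_m'$. Eliminating $T$ completes the proof. $\Box$

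\medskip
To state the density of the unimodular eigenvalues for $n\ge2$, let $\omega$ have density $\frac{n-1}2\omega^{(n-3)/2}$ on $(0,1)$. Define $x$, $\sigma\geq0$ and $\rho^2$ by
\begin{gather}
x=\frac{1-\omega}{1-\tau^2\omega},\label{xom}\\
\sigma^2=1+\tau_2x-\frac{\tau_1^2x(2-x-\tau x)}{(1+\tau)(1-\tau x)},\qquad
\sigma^2\rho^2=\frac{\tau_1^2(1-x)^2}{(1-\tau^2)(1-\tau x)},\label{sig}
\end{gather}
with $\rho=0$ if $\sigma=0$. The proof below identifies $\sigma^2$ as a variance and $\rho$ as a correlation coefficient. Set
\begin{gather*}
B=\frac{1-\tau^2\omega}{1+\tau}\,\mu_{n-1}
+\Big(\frac{1+\rho^2}{1+\tau\omega}-1+\tau^2\omega\Big)\frac{\mu_{n-2}}{n-1}
-\omega\tau^2(1-\tau)\frac{\mu_{n-2}'}{n-1},\\
R_n(\tau,\tau_1,\tau_2)=\E\left[\sigma B\sqrt{\frac{1+\tau}{1+\tau\omega}}\,\right].
\end{gather*}
For $n=1$ set $R_1=\sqrt{(1+\tau)(1+\tau_2)-\tau_1^2}\big/(1+\tau)$.

\begin{proposition}\label{intens}
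For the real Gaussian T-palindromic polynomial with $n,d\geq1$, the eigenvalues $e^{i\theta}$, $0<|\theta|<\pi$, have mean density $\frac{\sqrt\kappa}{2\pi}R_n(\tau,\tau_1,\tau_2)$ with respect to $\theta$.
\end{proposition}
\emph{Proof.} Put $\dot H=2H'/\sqrt\kappa$. Choose an orthonormal basis of the Hermitian matrices consisting of real symmetric and imaginary skew-symmetric matrices. By \eqref{covH}, the coordinates of $(H,\dot H)$ along different basis elements are independent pairs, with covariance
\begin{equation}\label{two}
\begin{pmatrix}1\pm\tau&\pm\tau_1\\\pm\tau_1&1\pm\tau_2\end{pmatrix}.
\end{equation}
The upper sign applies to the symmetric elements. For $n=1$ the claim is now Rice's formula, so let $n\geq2$.

We apply \eqref{KR} to the equation $H(\theta)v=0$ in the unknowns $\theta$ and $[v]\in\mathbb{CP}^{n-1}$, with $\|v\|=1$. The vector $Hv$ has a real component along $v$ and $n-1$ complex components in $v^\perp$. These are jointly nondegenerate because $|\tau|<1$. Let $H^\perp$ be the compression of $H$ to $v^\perp$ and let $Y=v^*\dot Hv$. At a zero the derivative is block triangular, with Jacobian $\frac{\sqrt\kappa}2|Y|(\det H^\perp)^2$. This is nonzero exactly at simple eigenvalues. The required density is thus
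\begin{equation}\label{kr2}
\frac{\sqrt\kappa}{2}\,\frac{\pi^{n-1}}{(n-1)!}\,\E_v\Big[f_v(0)\,\E\big[|Y|(\det H^\perp)^2\mid Hv=0\big]\Big],
\end{equation}
where $v$ is uniform and $f_v$ is the density of $Hv$.

The law of $H(\cdot)$ is invariant under real orthogonal congruence. By the singular value decomposition of the $n\times2$ matrix $(\operatorname{Re}v,\operatorname{Im}v)$, we may therefore assume
\[
v=(\cos\phi,\ i\sin\phi,\ 0,\dots,0)^T,\qquad 0\le\phi\le\pi/4 .
\]
Put $r=\cos2\phi$, $s=\sin2\phi$ and $x=r^2$. The singular value density of a real Gaussian $n\times2$ matrix shows that $\phi$ has density proportional to $rs^{n-2}$. Hence $x$ has density $\frac{n-1}2(1-x)^{(n-3)/2}$.

Let $w=(\sin\phi,-i\cos\phi,0,\dots,0)^T$. In the basis $w,e_3,\dots,e_n$ of $v^\perp$ we have
\[
\det H^\perp=h\det H_{n-2}-\eta^*\adj(H_{n-2})\eta,\qquad h=w^*Hw,\quad \eta_j=e_j^THw\ \ (j\geq3).
\]
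The trailing block $H_{n-2}$ is unaffected by the conditioning. The off-diagonal block and the leading $2\times2$ block are independent, and we treat them in turn.

For $j\ge3$, the real parts and the imaginary parts of $(e_j^THv,\eta_j)$ form two independent vectors, with covariances $\frac12\left(\begin{smallmatrix}1\pm\tau r&\pm\tau s\\\pm\tau s&1\mp\tau r\end{smallmatrix}\right)$. So $e_j^THv$ has density $1/(\pi\sqrt{1-\tau^2x})$ at zero. Given that it vanishes,
\[
\E|\eta_j|^2=q:=\frac{1-\tau^2}{1-\tau^2x},\qquad\E\eta_j^2=-\tau rq .
\]

For the leading block use the orthonormal basis
\[
\tfrac1{\sqrt2}\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right),\quad
\tfrac1{\sqrt2}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right),\quad
\tfrac1{\sqrt2}\left(\begin{smallmatrix}0&-i\\i&0\end{smallmatrix}\right),\quad
\tfrac1{\sqrt2}\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right).
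\]
In it, $vv^*$ and $ww^*$ have coordinates $(1,0,s,r)/\sqrt2$ and $(1,0,-s,-r)/\sqrt2$. The condition $Hv=0$ says that the block equals $h\,ww^*$. Restricting the Gaussian density to this line shows that $h$ is centred with variance
\[
p=\frac{1-\tau^2}{1-\tau x}.
\]
The density of $(v^*Hv,w^*Hv)\in\mathbb R\times\C$ at zero is $2(2\pi)^{-3/2}\sqrt{p/((1+\tau)^3(1-\tau))}$. Altogether,
\[
f_v(0)=\frac1{\sqrt{2\pi}\,\pi^{n-1}(1+\tau)(1-\tau x)^{1/2}(1-\tau^2x)^{(n-2)/2}} .
\]

Regression in \eqref{two} gives, under the conditioning,
\[
Y=\frac{\tau_1(1-x)}{1-\tau^2}\,h+Y_0,\qquad \E Y_0^2=1+\tau_2x-\tau_1^2/p,
\]
where $Y_0$ is centred Gaussian and independent of $H$. Thus the variance $\sigma^2$ of $Y$ and its correlation $\rho$ with $h$ are given by \eqref{sig}. It follows that
\[
\E|Y|=\sigma\sqrt{2/\pi},\qquad\E(|Y|h)=0,\qquad\E(|Y|h^2)=p(1+\rho^2)\,\E|Y| .
\]
By Lemma \ref{moment}, the conditional expectation in \eqref{kr2} is $\sigma\sqrt{2/\pi}\,(n-2)!$ times
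\begin{equation}\label{brace}
p(1+\rho^2)\mu_{n-2}+q^2\big[(n-1)\mu_{n-1}-(1+\tau)\mu_{n-2}-\tau^2(1-x)\mu_{n-2}'\big].
\end{equation}

It remains to substitute $\omega=(1-x)/(1-\tau^2x)$, which is the inverse of \eqref{xom}. We have
\[
q=1-\tau^2\omega,\qquad q(1-x)=(1-\tau^2)\omega,\qquad\frac pq=\frac{1-\tau^2x}{1-\tau x}=\frac{1+\tau}{1+\tau\omega}.
\]
Hence \eqref{brace} equals $(n-1)(1+\tau)qB$. Moreover
\[
q\,(1-x)^{(n-3)/2}(1-\tau^2x)^{-(n-2)/2}\,|dx|=(1-\tau^2x)^{1/2}\omega^{(n-3)/2}\,|d\omega| .
\]
Inserting these identities in \eqref{kr2} gives the claim. $\Box$

\medskip
As a check, for $n=2$ and $d=1$ the density integrates to $\int_0^1(1+x)^{-3/2}dx=2-\sqrt2$. This is correct: the two eigenvalues are unimodular precisely when the symmetric part of $A_0$ is definite, which has probability $1-1/\sqrt2$.

\begin{theorem}\label{real}
There is an absolute constant $C$ with the following property. For all $n\ge1$ and all even $d\ge2$, the mean number $U_{n,d}$ of unimodular eigenvalues of the real Gaussian T-palindromic polynomial satisfies
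\[
\Big|U_{n,d}-\gamma_n\sqrt{d(d+2)/3}\Big|\le C .
\]
\end{theorem}
\emph{Proof.} Put $\Lambda=\min\{n,1/(1-|\tau|)\}$. We first show that
\begin{equation}\label{est}
R_n=\gamma_n\big(1+O(\Lambda/n)\big)
\end{equation}
in two situations:
\begin{enumerate}
\item[(i)] $(\tau,\tau_1,\tau_2)$ comes from an angle $0<|\theta|<\pi$, so that $-1/2\le\tau<1$ by Lemma \ref{trig};
\item[(ii)] $\tau,\tau_1,\tau_2$ are complex numbers of modulus at most $1/10$.
\end{enumerate}
In case (ii) we have $|x|\le1$ and $|\sigma^2-1|\le|x|/5$, so the formulas define $R_n$ as a holomorphic function. For $n=1$ the estimate is clear.

Let $n\ge2$. In both cases $|1+\tau|$ and $|1+\tau\omega|$ are at least $1/2$, $|1-\tau|\Lambda\le3$, $\rho^2=O(1)$ and $\sigma=1+O(|x|)$. For the last bound in case (i), use $0\le2-x-\tau x\le2(1-\tau x)$. Since $\E(1-\omega)=2/(n+1)$ and $|x|\le\min\{1,(1-\omega)/(1-|\tau|)\}$, we have $\E|x|=O(\Lambda/n)$.

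The definition of $\mu_m$ gives $|\mu_{n-1}|,|\mu_{n-2}|\le\gamma_n\Lambda$ and $|\mu_{n-2}'|\le\gamma_n\Lambda^2$. Therefore
\[
B=(1-\tau)\mu_{n-1}+O\big(\gamma_n\Lambda(1-\omega+1/n)\big).
\]
Also $\gamma_0=0$ and $0\le\gamma_j-\gamma_{j-1}\le j^{-1/2}$. Chebyshev's sum inequality then gives
\[
|(1-\tau)\mu_{n-1}-\gamma_n|=\Big|\sum_{j=1}^n\tau^j(\gamma_{n+1-j}-\gamma_{n-j})\Big|
\le\sum_{j=1}^n\frac{|\tau|^j}{\sqrt{n+1-j}}\le\frac{2\Lambda}{\sqrt n}.
\]
The square root in the definition of $R_n$ is $1+O(1-\omega)$, and $\gamma_n$ is of order $\sqrt n$. Taking expectations proves \eqref{est}.

For even $d$ the points $\pm1$ are almost surely not eigenvalues, and $a$ is even and $\pi$-periodic. Proposition \ref{intens} thus gives
\[
U_{n,d}-\gamma_n\sqrt\kappa=\frac{2\sqrt\kappa}\pi\int_0^{\pi/2}(R_n-\gamma_n)\,d\theta .
\]
By \eqref{ab}, each of $\tau,\tau_1,\tau_2$ is $O(1/(\theta d))$ on $[1/d,\pi/2]$. Choose an absolute $C_0\ge1$ such that they are at most $1/20$ in modulus for $C_0/d\le\theta\le\pi/2$. Put $\theta_0=\min\{C_0/d,\pi/2\}$.

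On $(0,\theta_0)$, Lemma \ref{trig} gives $1/(1-|\tau|)=O((\theta d)^{-2})$. So the integral of $\Lambda$ over this interval is $O(\sqrt n/d)$, and by \eqref{est} the interval contributes $O(1)$.

On $(\theta_0,\pi/2)$ we use case (ii). Since $R_n(0,0,0)=\gamma_n$, Cauchy's estimates give
\[
R_n-\gamma_n=\frac{\gamma_n}n\Big(c_0\tau+c_1\tau_1+c_2\tau_2+O\big((\theta d)^{-2}\big)\Big),
\]
where the $c_j$ depend only on $n$ and are $O(1)$. Each term in parentheses has integral $O(1/d)$. For $\tau$ this follows from the second mean value theorem, as $1/\sin\theta$ is decreasing. For $\tau_1$ and $\tau_2$ it follows from the antiderivatives $a/\sqrt\kappa$ and $a'/\kappa$. This interval therefore contributes $O(n^{-1/2})$. $\Box$

\medskip
In particular, as $d\to\infty$ through even values, the mean proportion of unimodular eigenvalues is asymptotic to $\gamma_n/(n\sqrt3)$, uniformly in $n$. For $n=1$ this is the constant $1/\sqrt3$ of \cite{Dun}. For large $n$ it is of order $n^{-1/2}$, however large $d/n$ may be.

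\section{The eigenvalues of a T-even power series}\label{secser}

We return to complex coefficients and extend the pencil $S+zK$ to the series
\[
F(z)=\sum_{j\ge0}C_jz^j,\qquad|z|<1 .
\]
The $C_j$ are independent, distributed as $S$ for even $j$ and as $K$ for odd $j$. Thus $F(-z)^T=F(z)$, and $\det F$ is an analytic function of $u=z^2$.

The partial sums of $F$ are Cayley transforms of the T-palindromic polynomials $\sum_{j\le d}C_j(1-\lambda)^j(1+\lambda)^{d-j}$. So $F$ describes their Dickson roots in the half-plane $\operatorname{Re}y>0$ as $d\to\infty$. For $d>1$ this Gaussian law differs from \eqref{model}.

Krishnapur \cite{Kr} approximates the unstructured series by the truncated unitary matrices of \cite{ZS}. We follow that plan, which requires a new finite model. For $\epsilon=\pm1$, let $\mathcal U_M^\epsilon$ be the set of unitary $M\times M$ matrices with $W^T=\epsilon W$, where $M$ is even if $\epsilon=-1$. Let $J$ denote a direct sum of blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Unitary congruence is transitive on $\mathcal U_M^\epsilon$. The invariant law, which we call uniform, is that of $UU^T$ or $UJU^T$ with $U$ Haar distributed.

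\begin{lemma}\label{trunc}
Let $n\geq1$, let $W$ be uniform in $\mathcal U_{n+2N}^+$, and let $V$ be a principal $2N\times2N$ submatrix. Then $\det(V-zJ)=\prod_{j=1}^N(z^2-u_j)$, where the $u_j$ lie in the open unit disc and have joint density proportional to
\[
\prod_{i<j}|u_i-u_j|^2\prod_j(1-|u_j|)^{n-1}.
\]
\end{lemma}
\emph{Proof.} Put $M=n+2N$, take $V$ to be the leading submatrix, and let $L(z)=V-zJ$. The unitary matrices with $QJQ^T=J$ are transitive on the unit sphere of $\C^{2N}$. We use Lemma \ref{pairs} with this group, on the disc $|z|<1$.

Write $W=U^TU$ with $U$ unitary. The tangent vectors to $\mathcal U_M^+$ at $W$ are $iU^TRU$ with $R$ real symmetric. If $|W_{11}|<1$, the real and imaginary parts of $Ue_1$ are linearly independent, so $R\mapsto RUe_1$ has real rank $2M-1$. Hence, where $|W_{11}|<1$, the map $W\mapsto\xi=We_1$ is a submersion onto the unit sphere. By invariance, the density of $\xi$ on the sphere depends only on $|\xi_1|$.

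The uniform measure on the sphere projects onto the first $2N$ coordinates with density proportional to $(1-\|\cdot\|^2)^{n-1}$, and the projection is a submersion over the open ball. The condition $L(z)e_1=0$ reads $Ve_1=ze_2$, and it forces $\xi_1=0$. Therefore $f_z(0)$ is a constant times $(1-|z|^2)^{n-1}$.

Condition further on $\xi$, which is orthogonal to $e_1,e_3,\dots,e_{2N}$. Choose a unitary $Q$ that fixes these vectors and sends $\xi$ to $e_2$. Then
\[
QWQ^T=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\oplus\tilde W,
\]
and $\tilde W$ is uniform in $\mathcal U_{M-2}^+$ by invariance. Its leading submatrix $\tilde V$ of size $2N-2$ is the trailing submatrix of $V$. Expansion along the first row and column gives
\[
\det L(\zeta)=(\zeta^2-z^2)\det(\tilde V-\zeta J).
\]

Reversing this construction produces a matrix $W$ with any prescribed $u_1,\dots,u_N$ in the open disc. Let $z_i$ denote the roots of $\det L$. The discriminant of $\det L$ and the product $\prod_{i,j}(1-z_i\bar z_j)$ are real analytic on the connected manifold $\mathcal U_M^+$, and neither vanishes identically. Since $\|V\|\le1$, almost surely all the roots are simple and lie in the open disc.

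Finally, with $u_1=z^2$ we have $|(\det L)'(z)|^2dA(z)=\prod_{j\geq2}|u_1-u_j|^2dA(u_1)$. The density follows from Lemma \ref{pairs} by induction on $N$. $\Box$

\medskip
Now partition $W\in\mathcal U_M^\epsilon$ into blocks $W_{ij}$, with $W_{11}$ of size $n\times n$. For $Z\in\mathcal U_{M-n}^{-\epsilon}$ and $|z|<1$ define
\[
T_{W,Z}(z)=W_{11}+zW_{12}Z(I-zW_{22}Z)^{-1}W_{21}.
\]
Equivalently, $T_{W,Z}(z)v=w$ if and only if
\begin{equation}\label{system}
W\begin{pmatrix}v\\zZ\xi\end{pmatrix}=\begin{pmatrix}w\\\xi\end{pmatrix}\quad\text{for some }\xi .
\end{equation}
Comparing norms shows that $\|T_{W,Z}(z)\|\le1$. For unitary $Q$, the function is unchanged under
\begin{equation}\label{gauge}
W\mapsto(I_n\oplus Q)W(I_n\oplus Q)^T,\qquad Z\mapsto\bar QZQ^* .
\end{equation}
So for uniform $W$ its law does not depend on $Z$. We call this law $\mathcal T_M^\epsilon$.

The next lemma is a step of the matrix Schur algorithm, which here exchanges the two symmetries. Scalar Schur parameters are used for truncated unitary ensembles in \cite{KK}.

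\begin{lemma}\label{schur}
Let $M>2n$, let $\alpha$ be the leading $n\times n$ block of a uniform matrix in $\mathcal U_M^\epsilon$, and put $\beta=(I-\alpha^*\alpha)^{1/2}$. If $\tilde T$ has law $\mathcal T_{M-n}^{-\epsilon}$ and is independent of $\alpha$, then
\begin{equation}\label{rec}
\alpha+\epsilon z\beta^T\tilde T(I+\epsilon z\alpha^*\tilde T)^{-1}\beta
\end{equation}
has law $\mathcal T_M^\epsilon$.
\end{lemma}
\emph{Proof.} Take $W$ and $Z$ independent and uniform, with $\alpha=W_{11}$. The real analytic function $\det(I-\alpha^*\alpha)$ is not identically zero, because $\alpha=0$ occurs. So $\beta$ is almost surely invertible. From $\alpha^T=\epsilon\alpha$ we get $\beta^T=(I-\alpha\alpha^*)^{1/2}$, and hence $\alpha^*\beta^T=\beta\alpha^*$.

Since $W_{21}^*W_{21}=\beta^2$, a transformation \eqref{gauge} depending only on $W$ makes $W_{21}=\binom\beta0$. Unitarity and $W^T=\epsilon W$ then force
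\[
W=\begin{pmatrix}\alpha&\epsilon\beta^T\\\beta&-\epsilon\alpha^*\end{pmatrix}\oplus\tilde W,\qquad\tilde W\in\mathcal U_{M-2n}^\epsilon .
\]
The transformed $Z$ is still uniform and independent of $W$. Hence $\tilde T=T_{Z,\tilde W}$ has law $\mathcal T_{M-n}^{-\epsilon}$ conditionally on $W$.

Split $\xi=(\xi_1,\xi_2)$ and $Z\xi=(\eta_1,\eta_2)$ after $n$ coordinates. The system \eqref{system} becomes
\[
w=\alpha v+\epsilon z\beta^T\eta_1,\qquad\xi_1=\beta v-\epsilon z\alpha^*\eta_1,\qquad\xi_2=z\tilde W\eta_2 .
\]
The last equation gives $\eta_1=\tilde T\xi_1$, and the first two then give \eqref{rec}. $\Box$

\begin{lemma}\label{conv}
Fix $n$, and let $T$ have law $\mathcal T_M^+$ with $M=n+2N$. As $N\to\infty$, $\sqrt M\,T$ converges in law to $F$ for locally uniform convergence in the disc.
\end{lemma}
\emph{Proof.} We first consider the block $\alpha$ of Lemma \ref{schur}. The first $n$ rows of a Haar unitary matrix have the law of $(\Gamma\Gamma^*)^{-1/2}\Gamma$, where $\Gamma$ is an $n\times M$ Ginibre matrix. We have $\Gamma\Gamma^*/M\to I$. By the central limit theorem, $\Gamma\Gamma^T/\sqrt M$ and $\Gamma J\Gamma^T/\sqrt M$ converge in law to $S$ and $K$. So $\sqrt M\alpha$ converges in law to $S$ or $K$, according to the sign. Also $\E\|\alpha\|^2\le2n^2/M$, because the second moment is at most $1/(M-1)$ for an off-diagonal entry and is $2/(M+1)$ or $0$ for a diagonal one.

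Iterate Lemma \ref{schur} $l=\lceil\log^2M\rceil$ times. This gives independent blocks $\alpha_0,\dots,\alpha_{l-1}$ and contractive functions $T_0,\dots,T_l$, where $T_j$ has law $\mathcal T_{M-jn}^{(-1)^j}$. By Markov's inequality, with probability tending to one we have $\|\alpha_j\|\le\delta:=M^{-1/3}$ for all $j<l$. On this event \eqref{rec} gives
\[
T_j=\alpha_j+(-1)^jzT_{j+1}+O(\delta\|T_{j+1}\|).
\]

Fix $r<r_1<1$, and let the constants depend on these numbers. For $|z|\le r$ and large $M$ we obtain $\|T_j\|\le\delta+r_1\|T_{j+1}\|$. Hence $\|T_j\|\le\delta/(1-r_1)+r_1^{l-j}$. Substituting this back into the recursion yields, uniformly for $|z|\le r$,
\[
T_0(z)=\sum_{j<l}\pm\alpha_jz^j+O(\delta^2+l\,r_1^l),
\]
with deterministic signs. The error is $o(M^{-1/2})$.

After multiplication by $\sqrt M$, any fixed number of coefficients of the sum converge jointly in law to those of $F$. The second moment bound makes the remaining tail small in mean on $|z|\le r$, uniformly in $M$. $\Box$

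\begin{theorem}\label{series}
For every $n\ge1$, the zeros of $u\mapsto\det F(\sqrt u)$ in the unit disc, where $F$ is the complex Gaussian T-even series, form a determinantal process with weight $(1-|u|)^{n-1}$ and kernel
\[
\mathcal K(u,v)=\frac n{2\pi}\sum_{j\ge0}\binom{n+2j+1}n(u\bar v)^j
=\frac n{4\pi s}\left[\frac1{(1-s)^{n+1}}-\frac1{(1+s)^{n+1}}\right],
\]
where $s^2=u\bar v$.
\end{theorem}
\emph{Proof.} Let $W$ be uniform in $\mathcal U_{n+2N}^+$ and let $T=T_{W,J^{-1}}$. The unitary matrix $U=W(I_n\oplus J^{-1})$ has trailing block $A=W_{22}J^{-1}$. Consider
\[
X=U\big(I_n\oplus(-zI)\big)+(0_n\oplus I).
\]
A Schur complement gives $\det X=\det T(z)\det(I-zA)$. On the other hand, $U^*X$ is block triangular with diagonal blocks $I_n$ and $A^*-zI$. Hence
\[
\det T(z)=\det U\,\frac{\det(A^*-zI)}{\det(I-zA)}=\det U\prod_{j=1}^N\frac{z^2-\bar u_j}{1-u_jz^2},
\]
with $u_j$ as in Lemma \ref{trunc}.

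The law of the $u_j$ is invariant under conjugation. Moreover,
\[
\int_{|u|<1}|u|^{2j}(1-|u|)^{n-1}dA=\frac{2\pi}{n}\binom{n+2j+1}{n}^{-1}.
\]
By \eqref{kern}, the zeros of $\det T$ in the variable $u$ are therefore determinantal, and their kernel is the sum of the first $N$ terms of $\mathcal K$. These kernels converge to $\mathcal K$ locally uniformly.

By Lemma \ref{conv}, $(n+2N)^{n/2}\det T$ converges in law to $\det F$, which is almost surely nonzero at the origin. Hurwitz's theorem gives convergence in law of the zeros, and the two limits must agree. $\Box$

\begin{remark}
For $n=1$ this is the theorem of \cite{PV}. For $n\ge2$ the mean density has a conical point at $u=0$, so the process is not one of the M\"obius invariant processes of \cite{Kr}. Its kernel comes from the odd part of Krishnapur's kernel $(1-z\bar w)^{-n-1}$, just as the kernel of Theorem \ref{pencil} comes from the odd part of $(1+z\bar w)^{n-1}$. Dubach \cite{Dub} showed that the squares of a rotation invariant ensemble of type \eqref{kern} split into independent even and odd parts. Theorems \ref{pencil} and \ref{series} show that the structure retains exactly the odd part.
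\end{remark}

\section{Conclusions and future work}\label{end}

For Gaussian T-palindromic polynomials, lying near the unit circle and lying on it are controlled by different parameters. With complex coefficients, the mean proportion of eigenvalues in an annulus $e^{-t}<|\lambda|<e^t$ depends on the degree alone, up to an error below $4/(nd)$. With real coefficients and large even degree, the mean proportion on the circle depends asymptotically on the size alone and is of order $n^{-1/2}$. In neither case is the ratio $d/n$ the relevant quantity.

Three questions are not settled here.
\begin{enumerate}
\item For real coefficients we have not found the density away from the unit circle. There $P(\lambda)$ is not invariant under unitary congruence, so Proposition \ref{logdet} does not apply.
\item Proposition \ref{intens} holds for every degree, but Theorem \ref{real} is proved for even degree only. For odd degree $\tau$ approaches $-1$ near $\lambda=-1$, and a separate estimate is needed.
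\item The points of Remark \ref{start} match the mean distribution of the roots among the ellipses. We have neither proved nor tested that they reduce the number of Ehrlich--Aberth iterations.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AW} J.-M. Aza\"is, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.

\bibitem{BN} G. Barbarino, V. Noferini, The limit empirical spectral distribution of complex matrix polynomials, arXiv:2102.02058.

\bibitem{BCSS} L. Blum, F. Cucker, M. Shub, S. Smale, Complexity and Real Computation, Springer, 1998.

\bibitem{CM} M. J. Crumpton, F. Mezzadri, Interpolating non-Hermitian universality classes A and AI$^\dagger$: eigenvalue density and transition regime, arXiv:2606.03447.

\bibitem{DD} F. De Ter\'an, F. M. Dopico, The generic canonical form for $^\star$congruence of matrices, arXiv:2512.12407.

\bibitem{Dub} G. Dubach, Powers of Ginibre eigenvalues, Electron. J. Probab. 23 (2018).

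\bibitem{Dun} J. E. A. Dunnage, The number of real zeros of a random trigonometric polynomial, Proc. London Math. Soc. 16 (1966) 53--84.

\bibitem{EK} A. Edelman, E. Kostlan, How many zeros of a random polynomial are real?, Bull. Amer. Math. Soc. 32 (1995) 1--37.

\bibitem{EKS} A. Edelman, E. Kostlan, M. Shub, How many eigenvalues of a random matrix are real?, J. Amer. Math. Soc. 7 (1994) 247--267.

\bibitem{GN} L. Gemignani, V. Noferini, The Ehrlich--Aberth method for palindromic matrix polynomials represented in the Dickson basis, arXiv:1111.2974.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, Zeros of Gaussian Analytic Functions and Determinantal Point Processes, Amer. Math. Soc., 2009.

\bibitem{KK} R. Killip, R. Kozhan, Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices, Comm. Math. Phys. 349 (2017).

\bibitem{Kr} M. Krishnapur, From random matrices to random analytic functions, Ann. Probab. 37 (2009) 314--346.

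\bibitem{MMMM} D. S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, Structured polynomial eigenvalue problems: good vibrations from good linearizations, SIAM J. Matrix Anal. Appl. 28 (2006) 1029--1051.

\bibitem{anti} D. S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, Numerical methods for palindromic eigenvalue problems: computing the anti-triangular Schur form, Numer. Linear Algebra Appl. 16 (2009) 63--86.

\bibitem{PM} A. Pandey, M. L. Mehta, Gaussian ensembles of random Hermitian matrices intermediate between orthogonal and unitary ones, Comm. Math. Phys. 87 (1983) 449--468.

\bibitem{PV} Y. Peres, B. Vir\'ag, Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process, Acta Math. 194 (2005) 1--35.

\bibitem{SZ} R. Shah, E. Zeng, Spectra of random polynomial matrices: the petaloid law, arXiv:2609.40232.

\bibitem{SV} L. A. Shepp, R. J. Vanderbei, The complex zeros of random polynomials, Trans. Amer. Math. Soc. 347 (1995) 4365--4384.

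\bibitem{ST} T. Shirai, Y. Takahashi, Random point fields associated with certain Fredholm determinants I, J. Funct. Anal. 205 (2003) 414--463.

\bibitem{SY} C. D. Sinclair, M. L. Yattselev, The reciprocal Mahler ensembles of random polynomials, arXiv:1806.02914.

\bibitem{Wil} J. E. Wilkins, Mean number of real zeros of a random trigonometric polynomial, Proc. Amer. Math. Soc. 111 (1991) 851--863.

\bibitem{Zh} I. G. Zhurbenko, Certain moments of random determinants, Theory Probab. Appl. 13 (1968).

\bibitem{ZS} K. \.Zyczkowski, H.-J. Sommers, Truncations of random unitary matrices, J. Phys. A 33 (2000) 2045--2057.

\end{thebibliography}
\end{document}
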